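# The Smoothed Sample Complexity of Pareto Front Identification in Combinatorial Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how many samples are needed to identify the exact Pareto front of a combinatorial multi-objective bandit with randomly perturbed arm means. There are $N$ arms, a fixed number $D\ge2$ of objectives and an arbitrary set of up to $2^N$ actions. Each mean has a density bounded by $\phi$. Existing guarantees for Pareto front identification depend on gaps, which can be arbitrarily small. We prove that the minimax number of time steps needed for error probability $\rho$ is

$$\tilde\Theta\big(N^{4D-2}\phi^{2D}/\rho^{2}\big).$$

The upper bound is attained by an elimination algorithm that uses one arm observation per step, knows nothing about the perturbation, and has a prescribed error probability on every fixed instance. The lower bound holds even for a learner that knows the distribution of the means and observes all arms at every step.

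## 1. Introduction

In the pure exploration version of the multi-armed bandit problem, a learner samples arms with unknown means in order to name the best one. In the combinatorial version, the candidates are sets of arms, called actions, and the value of an action is the sum of the values of its arms (Gai et al., 2012; Chen et al., 2014). Routes, matchings and bundles of items are typical examples, and there are usually exponentially many of them.

A second line of work lets each arm return a vector of rewards. The learner must then find the Pareto front, which consists of the candidates that no other candidate beats in every objective (Auer et al., 2016). The known sample complexity bounds for this task are expressed through gaps. For a combinatorial action set, they leave open whether the front can be learned in polynomially many steps on typical instances, since a single near tie among exponentially many comparisons can determine the cost.

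This paper answers that question in the framework of smoothed analysis (Spielman and Teng, 2004; Beier and Vöcking, 2004). An adversary chooses the action set and, for each mean, a density bounded by $\phi$. A union bound over the comparisons then guarantees only a gap of order $3^{-N}/\phi$. To our knowledge, the order of the sample complexity was not known for any $D\ge2$.

We first propose an algorithm, Pairwise Margin Elimination (PME). Let $L$ be the largest number of arms in an action. PME finds the front with probability $1-\rho$ in $\tilde O(N^{2D}L^{2D-2}\phi^{2D}/\rho^2)$ steps (Theorem 1). A bound on the size of the front does not suffice for this, because a small front may be unstable. We bound the number of nearly optimal actions, and then show that the expected number of arms involved in near ties shrinks linearly with the accuracy.

We then prove a lower bound that matches the worst case $L=N$ up to logarithmic factors (Theorem 2). Here a large front does not suffice, because many near ties can be copies of one comparison. We construct an action set with enough distinct near ties, and couple two instances that produce the same observations but have different fronts. Thus each additional objective multiplies the sample complexity by $N^4\phi^2$, up to logarithms. Moreover, observing all $N$ arms at every step improves the minimax rate by at most a polylogarithmic factor.

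## 2. Related Work

Multi-objective bandits and the Pareto suboptimality gap are due to Drugan and Nowé (2013). We use the combinatorial model of Öner et al. (2018), together with their definition of the front through strict domination. They bound the Pareto regret in terms of the smallest gap. Identification of the front is studied by Auer et al. (2016), Crepon et al. (2024) and Kone et al. (2024) for unstructured arms, and by Kim et al. (2023) and Kone et al. (2025) for linear models. Their guarantees depend on the instance through its gaps or its characteristic time. The same holds for single-objective combinatorial pure exploration (Chen et al., 2014; Jourdan et al., 2021). Elahi et al. (2026) study regret in Bayesian multi-objective bandits. PME follows the accept/reject scheme of Auer et al. (2016) and, like the algorithm of Fiez et al. (2019), estimates only the differences that are still unresolved.

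In optimization, smoothed analysis has been used to bound the size of the front. With $D-1$ perturbed objectives and one arbitrary objective, the expected size is polynomial (Beier and Vöcking, 2004; Beier et al., 2007; Röglin and Teng, 2009). It is $O(N^{2D-2}\phi^{D(D-1)/2})$ in general (Moitra and O'Donnell, 2012) and $O(N^{2D-2}\phi^{D-1})$ for quasiconcave densities (Brunsch and Röglin, 2015). For two objectives, Ackermann et al. (2007) compute the exact front of a smoothed instance from a pseudopolynomial algorithm. In all these works the coefficients are known to the algorithm.

Our proofs borrow several ideas from this literature. Conditioning on all but one coefficient is the isolation argument of Mulmuley et al. (1987), applied to Pareto fronts by Beier et al. (2007). Induction over the objectives appears in Röglin and Teng (2009). In the lower bound, we vary only the arms that lie near a separating hyperplane, as Dyer and Frieze (1989) do for random knapsack problems. We obtain the dependence on $\phi$ from shifted copies of a small instance, as Brunsch et al. (2014) do.

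## 3. Problem Description

There are $N$ arms and $D\ge2$ objectives. Arm $i$ has an unknown mean vector $\mu_i=(\mu_i^{(1)},\dots,\mu_i^{(D)})\in[-1,1]^D$. The learner knows the action set $\mathcal A\subseteq\{0,1\}^N$, where $|\mathcal A|\ge2$. We write $L=\max_{x\in\mathcal A}\|x\|_1$ and $\mu_x=\sum_i x_i\mu_i$.

At step $t$ the learner selects an action and observes the reward vector $X_i(t)\in\mathbb R^D$ of each arm in it. Given $\mu$, the arrays $X(t)$ are i.i.d. over time, and each $X_i^{(j)}(t)-\mu_i^{(j)}$ is centered and $1$-sub-Gaussian. The law of the noise may depend on $\mu$, and arms and objectives may be correlated within a step. Under *full information*, the learner instead observes all of $X(t)$.

**Definition 1 (Margin, gap and front).** The *margin* of $x$ over $y$ is

$$\gamma(x,y)=\min_{j\in[D]}\big(\mu_x^{(j)}-\mu_y^{(j)}\big).$$

We say that $x$ *dominates* $y$ if $\gamma(x,y)>0$. The *gap* of $y$ is $\Delta_y=\max_{x\in\mathcal A}\gamma(x,y)\ge0$. For $\mathcal B\subseteq\mathcal A$ and $\epsilon\ge0$, let

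$$\mathcal O_\epsilon(\mathcal B)=\{y\in\mathcal B:\ \gamma(x,y)\le\epsilon\ \text{ for all }x\in\mathcal B\}.$$

The *front* is $\mathcal O^*=\mathcal O_0(\mathcal A)$.

**Definition 2 (Smooth problem).** Let $\phi\ge1$. A problem is *$\phi$-smooth* if the $ND$ entries $\mu_i^{(j)}$ are drawn independently before learning starts, each from its own density on $[-1,1]$ bounded by $\phi$.

**Remark.** In a smooth problem, distinct actions almost surely differ in every objective. Hence $\mathcal O^*$ is almost surely the Pareto front in the usual sense.

The *smoothed sample complexity* $T^*(N,D,\phi,\rho)$ is the least $T$ for which some learner outputs $\mathcal O^*$ after $T$ steps with probability at least $1-\rho$, on every $\phi$-smooth problem with $N$ arms. The probability is over the means, the rewards and the learner's randomness.

Constants in $O(\cdot)$ depend only on $D$. A tilde also hides a power of $\log(N\phi/\rho)$ whose exponent depends only on $D$.

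## 4. The Pairwise Margin Elimination Algorithm

PME keeps a set $\hat{\mathcal O}$ of candidates and a set $\mathcal Z_\ell$ of pairs $(x,y)$ for which it has not yet decided whether $x$ dominates $y$. It samples only the arms on which some undecided pair differs.

> **Algorithm 1: PME**
>
> Input: $\mathcal A$ and $\delta\in(0,1)$. Set $\hat{\mathcal O}=\mathcal A$ and $\mathcal Z_1=\{(x,y)\in\mathcal A^2:x\ne y\}$.
>
> For $\ell=1,2,\dots$, while $\mathcal Z_\ell\neq\emptyset$:
>
> 1. Set $\epsilon_\ell=2^{-\ell}$, $\ \mathcal I_\ell=\{i:x_i\ne y_i\text{ for some }(x,y)\in\mathcal Z_\ell\}$ and $s_\ell=\max_{(x,y)\in\mathcal Z_\ell}\|x-y\|_1$.
> 2. Set $n_\ell=\lceil 2s_\ell\epsilon_\ell^{-2}\log(4\ell^2D|\mathcal Z_\ell|/\delta)\rceil$.
> 3. For each $i\in\mathcal I_\ell$, select an action containing $i$ for $n_\ell$ steps. Let $\hat\mu_i$ be the average reward vector of arm $i$ over these steps.
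> 4. For $(x,y)\in\mathcal Z_\ell$, set $\hat\gamma(x,y)=\min_j\sum_{i\in\mathcal I_\ell}(x_i-y_i)\hat\mu_i^{(j)}$.
> 5. Remove from $\hat{\mathcal O}$ every $y$ with $\hat\gamma(x,y)>\epsilon_\ell$ for some $(x,y)\in\mathcal Z_\ell$.
> 6. Set $\mathcal Z_{\ell+1}=\{(x,y)\in\mathcal Z_\ell:\ y\in\hat{\mathcal O},\ \hat\gamma(x,y)\ge-\epsilon_\ell\}$.
>
> Return $\hat{\mathcal O}$.

Different arms are estimated from different steps. Their errors are therefore independent even when the rewards within a step are correlated.

## 5. Sample Complexity Analysis

The following theorem bounds the number of steps taken by PME.

**Theorem 1.** *For every fixed $\mu$, the probability that PME returns a set other than $\mathcal O^*$ is at most $\delta$. Let $H=N^DL^{D-1}\phi^D$. On every $\phi$-smooth problem and for every $\rho\in(0,1)$, with probability at least $1-\rho-\delta$ PME returns $\mathcal O^*$ within*

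$$O\!\left(\frac{H^2}{\rho^2}\,\log^2\frac{2H}{\rho}\,\log\frac{2H}{\rho\delta}\right)$$

*steps.*

*Proof.* Set

$$\epsilon_0=\frac1{4N\phi},\qquad M=2(14NL\phi)^{D-1}.$$

For $\mathcal B\subseteq\mathcal A$ and $b\in\{0,1\}$, let $\mathcal B_{i,b}=\{x\in\mathcal B:x_i=b\}$. Comparisons within $\mathcal B_{i,b}$ do not depend on $\mu_i$. We begin by counting the nearly optimal actions.

**Lemma 1.** *If $0\le\epsilon\le\epsilon_0$, then $\mathbb E|\mathcal O_\epsilon(\mathcal B)|\le M$ for every fixed $\mathcal B\subseteq\mathcal A$.*

*Proof of Lemma 1.* Let $\mathcal O^p(\mathcal B)$ be defined like $\mathcal O_\epsilon(\mathcal B)$, using only the first $p$ objectives. Let $M_p=\max_{\mathcal B\subseteq\mathcal A}\mathbb E|\mathcal O^p(\mathcal B)|$, which is finite.

For $p=1$, let $x$ maximize the first objective over $\mathcal B$. Any other $y\in\mathcal O^1(\mathcal B)$ differs from $x$ at some arm $i$. With $b=y_i$, we have

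$$y\in\mathcal O^1(\mathcal B_{i,b})\qquad\text{and}\qquad \mu_y^{(1)}-\max_{w\in\mathcal B_{i,1-b}}\mu_w^{(1)}\in[-\epsilon,0].$$

Condition on all entries except $\mu_i^{(1)}$. The first event is then determined, and the second has probability at most $\phi\epsilon$. Summing over $i$, $b$ and $y$ gives $M_1\le1+2N\phi\epsilon M_1$. Hence $M_1\le2$.

For $p\ge2$, write $x\succ y$ if $\mu_x^{(j)}>\mu_y^{(j)}+\epsilon$ for all $j<p$. Define

$$g_{\mathcal S}(y)=\mu_y^{(p)}-\max\{\mu_x^{(p)}:x\in\mathcal S,\ x\succ y\},$$

with value $+\infty$ if there is no such $x$. An action $y\in\mathcal S$ belongs to $\mathcal O^p(\mathcal S)$ exactly when $g_{\mathcal S}(y)\ge-\epsilon$.

The actions $y\in\mathcal B$ with $g_{\mathcal B}(y)=\infty$ form $\mathcal O^{p-1}(\mathcal B)$. For any other $y\in\mathcal O^p(\mathcal B)$, the maximizer in $g_{\mathcal B}(y)$ differs from $y$ at some arm $i$. With $\mathcal S=\mathcal B_{i,y_i}$, the value $g_{\mathcal B\setminus\mathcal S}(y)$ is then finite and

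$$-\epsilon\le g_{\mathcal B\setminus\mathcal S}(y)\le g_{\mathcal S}(y).\tag{1}$$

Fix $i$ and $y$, and condition on all entries except $\mu_i^{(p)}$. This determines $\succ$ and $g_{\mathcal S}(y)$. The middle term of (1), if finite, is a constant plus or minus $\mu_i^{(p)}$. Since $\phi\ge1$, the conditional probability that it is finite and satisfies (1) is at most

$$\min\{1,\phi\,(g_{\mathcal S}(y)+\epsilon)_+\}\le\phi\min\{1,g_{\mathcal S}(y)_+\}+\phi\epsilon\,\mathbf 1\{y\in\mathcal O^p(\mathcal S)\}.\tag{2}$$

Let $\mathcal S_a=\{x\in\mathcal S:\mu_x^{(p)}\ge a\}$. An action $y\in\mathcal S$ lies in $\mathcal O^{p-1}(\mathcal S_a)$ whenever $\mu_y^{(p)}-g_{\mathcal S}(y)<a\le\mu_y^{(p)}$. Therefore

$$\sum_{y\in\mathcal S}\min\{1,g_{\mathcal S}(y)_+\}\le\int_{-L-1}^{L}|\mathcal O^{p-1}(\mathcal S_a)|\,da .$$

The set $\mathcal S_a$ depends only on objective $p$, which is independent of the earlier objectives. The integral thus has expectation at most $(2L+1)M_{p-1}$. Summing (2) over the $2N$ sets $\mathcal S=\mathcal B_{i,b}$ and over $y\in\mathcal S$ gives

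$$M_p\le M_{p-1}+2N\phi(2L+1)M_{p-1}+2N\phi\epsilon M_p.$$

Since $2N\phi\epsilon\le1/2$, we get $M_p\le14NL\phi\,M_{p-1}$. $\square$

Call arm $i$ *$\epsilon$-critical* if there are $y\in\mathcal O_\epsilon(\mathcal A)$ and $x\in\mathcal A$ with $x_i\ne y_i$ and $\gamma(x,y)\ge-\epsilon$. Let $\mathcal C_\epsilon$ be the set of these arms.

**Lemma 2.** *If $0\le\epsilon\le\epsilon_0$, then $\mathbb E|\mathcal C_\epsilon|\le4DN\phi M\epsilon$.*

*Proof of Lemma 2.* Fix an arm $i$ for which $\mathcal A_{i,0}$ and $\mathcal A_{i,1}$ are nonempty, as no other arm can be critical. Condition on the means of all other arms. For $y\in\mathcal A_{i,b}$, put $v=(1-2b)\mu_i$. Then, for constants $c_{x,j}$,

$$F_y(v):=\max_{x\in\mathcal A_{i,1-b}}\gamma(x,y)=\max_x\min_j\,(c_{x,j}+v_j).$$

If $y$ makes $i$ critical, then $y\in\mathcal O_\epsilon(\mathcal A_{i,b})$ and $|F_y(v)|\le\epsilon$. The first condition does not depend on $v$.

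Almost surely, terms $c_{x,j}+v_j$ with different indices $j$ are distinct. In that case $F_y$ equals a constant plus a single coordinate $v_j$ in a neighborhood of $v$, so $\sum_j\partial_jF_y(v)=1$. Moreover, $F_y$ is nondecreasing and Lipschitz in each coordinate, so

$$\int\mathbf 1\{|F_y|\le\epsilon\}\,\partial_jF_y\,dv_j\le2\epsilon .$$

The coordinates of $v$ are independent with densities at most $\phi$. Hence

$$\Pr(|F_y(v)|\le\epsilon)=\sum_j\mathbb E\big[\mathbf 1\{|F_y(v)|\le\epsilon\}\,\partial_jF_y(v)\big]\le2D\phi\epsilon .$$

Summing over $y$ and $b$ and applying Lemma 1 gives $\Pr(i\in\mathcal C_\epsilon)\le4D\phi M\epsilon$. $\square$

We now turn to the algorithm. Given $\mu$ and the earlier phases, each sum in Step 4 has a sub-Gaussian error with variance proxy at most $s_\ell/n_\ell$. This error exceeds $\epsilon_\ell$ in absolute value with probability at most $\delta/(2\ell^2D|\mathcal Z_\ell|)$. So, with probability at least $1-\delta$,

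$$|\hat\gamma(x,y)-\gamma(x,y)|\le\epsilon_\ell\quad\text{in every phase }\ell\text{ and for all }(x,y)\in\mathcal Z_\ell .\tag{3}$$

Assume (3). An action removed from $\hat{\mathcal O}$ is dominated. A pair $(x,y)$ that is dropped while $y$ remains in $\hat{\mathcal O}$ has $\gamma(x,y)<0$. Hence PME returns $\mathcal O^*$ if it stops, which proves the first claim.

Let $\ell\ge2$ and $(x,y)\in\mathcal Z_\ell$. Then $\gamma(x,y)\ge-2\epsilon_{\ell-1}=-4\epsilon_\ell$. Every pair $(w,y)$ with $w\neq y$ was either dropped with a negative margin or had $\hat\gamma(w,y)\le\epsilon_{\ell-1}$ in phase $\ell-1$. Thus $\Delta_y\le4\epsilon_\ell$. The inequality $\gamma(w,y)\ge\gamma(w,x)+\gamma(x,y)$ then gives $\Delta_x\le8\epsilon_\ell$. It follows that

$$\mathcal I_\ell\subseteq\mathcal C_{4\epsilon_\ell},\qquad|\mathcal Z_\ell|\le|\mathcal O_{8\epsilon_\ell}(\mathcal A)|^2.\tag{4}$$

Call phase $\ell$ *late* if $8\epsilon_\ell\le\epsilon_0$, and *early* otherwise. Let $H_1=16DN\phi M=O(H)$ and $\ell^*=\lceil\log_2(3H_1/\rho)\rceil$. Phase $\ell^*$ is late. By the two lemmas and Markov's inequality, with probability at least $1-\rho$ the means satisfy all of

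$$\mathcal C_{4\epsilon_{\ell^*}}=\emptyset,\qquad|\mathcal O_{\epsilon_0}(\mathcal A)|\le\frac{3M}{\rho},\qquad\sum_{\text{late }\ell<\ell^*}\frac{|\mathcal C_{4\epsilon_\ell}|}{\epsilon_\ell}\le\frac{3\ell^*H_1}{\rho}.\tag{5}$$

Under (3) and (5), PME stops before phase $\ell^*$. Phase $\ell$ takes at most $3|\mathcal I_\ell|s_\ell\epsilon_\ell^{-2}\log(4\ell^2D|\mathcal Z_\ell|/\delta)$ steps. Since $s_\ell\le|\mathcal I_\ell|$, (4) and (5) bound the total length of the late phases by

$$3\left(\frac{3\ell^*H_1}{\rho}\right)^2\log\frac{36(\ell^*)^2DM^2}{\rho^2\delta}.$$

In the early phases we use $|\mathcal I_\ell|s_\ell\le2NL$, $|\mathcal Z_\ell|\le(N+1)^{2L}$ and $\sum_{\text{early}}\epsilon_\ell^{-2}=O(N^2\phi^2)$. Their total length is $O\big(N^3L^2\phi^2\log(2H/(\rho\delta))\big)$. Because $D\ge2$, we have $N^3L^2\phi^2\le H^2$, and the theorem follows. $\blacksquare$

## 6. Lower Bound

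The next theorem shows that, for $L=N$, none of the exponents in Theorem 1 can be improved.

**Theorem 2.** *For every $D\ge2$ there is a constant $C$ with the following property. Let $N,\phi\ge2$ and $\lambda=\log_2(N\phi)$, and suppose that $N\ge\lambda^C$. For every $T\ge1$ there is a $\phi$-smooth problem with $N$ arms and independent standard Gaussian noise on which every learner fails to output $\mathcal O^*$ after $T$ steps with probability at least*

$$\frac12\min\left\{1,\ \frac{N^{2D-1}\phi^D}{\lambda^C\sqrt T}\right\}.$$

*This holds even if the learner has full information and knows the distribution of $\mu$.*

*Proof.* Throughout, the learner has full information, and the *Bayes error* is the smallest error probability of a learner that knows the distribution of $\mu$. Let $d=D-1$. We first build one block whose Bayes error is within a polylogarithmic factor of the target, and then combine independent blocks.

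**Lemma 3.** *There are constants $c_0,C_0>0$, depending only on $D$, such that the following holds. Let $\phi\ge2$, $k=\lceil3d\log_2(n\phi)\rceil$ and $n\ge C_0k^3$. For every $T$ there is a $\phi$-smooth problem with at most $3Dn$ arms whose Bayes error is at least*

$$c_0k^{-10D}\min\{1,\ n^{2D-1}\phi^D/\sqrt T\}.$$

*Proof of Lemma 3.* The Bayes error does not increase with $T$, so we may assume $\sqrt T\ge n^{2D-1}\phi^D$. Set

$$\sigma=\frac{2\phi}{\sqrt T},\quad r=\frac{2k^2}{n},\quad\eta=\frac1{4n},\quad K=2^k,\quad m=\tfrac12(640dkr)^{-d},\quad q=\frac mK .$$

For large $C_0$, the number $k$ is large, $r\le1/(64d)$, $1\le m\le n^d\le K$, and $\sigma\le n^{-3}\le1/(1280k^3)$.

**Step 1: the instance.** Every mean is uniform on an interval of length $1/\phi$. There are $n$ *core* arms, whose intervals are centered at zero. For these we write $\mu_i=u_i/(2\phi)$, where $u_i$ is uniform on $[-1,1]^D$, and we put $u(z)=\sum_iz_iu_i$ for $z\in\mathbb R^n$.

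Let $Q$ be the largest power of two that is at most $\max\{1,\phi/(2D)\}$. For each $j\in[d]$ and $0\le l<\log_2Q$, add a group of $\lceil2^{l+1}n/Q\rceil$ arms. The arms of a group have equal center vectors, which sum to $(2^ln/Q)(e_j-e_D)$. Here $e_j$ is the $j$th unit vector. All centers lie in $[-1/2,1/2]^D$, and the total number of arms is at most $n+d(2n+\log_2Q)\le3Dn$.

A *label* $\omega\in\{0,\dots,Q-1\}^d$ selects group $(j,l)$ when binary digit $l$ of $\omega_j$ is one. There are $J=Q^d$ labels, and $(\phi/(4D))^d\le J\le\phi^d$. An action $(\omega,x)$ consists of the groups selected by $\omega$ and the core arms in $x\in\{0,1\}^n$.

For two different labels, the centers of the action means differ by $n/Q$ times a nonzero integer vector with zero sum. The perturbations change each entry of this difference by at most $3Dn/(2\phi)<n/Q$. So actions with different labels never dominate each other.

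For each label $\omega$, form $\mathcal S_\omega$ by keeping each $x\in\{0,1\}^n$ independently with probability $q$. The action set is $\mathcal A=\{(\omega,x):x\in\mathcal S_\omega\}$, and it is revealed to the learner. It suffices to bound the Bayes error on average over $\mathcal A$.

**Step 2: an indistinguishable twin.** The sample mean of core arm $i$ in the first objective, multiplied by $2\phi$, is $\hat u_i=u_i^{(1)}+\sigma\xi_i$. The $\xi_i$ are standard Gaussians, independent of each other and of $u$. Define $u'$ by replacing each $u_i^{(1)}$ with its reflection

$$2\hat u_i-u_i^{(1)}=u_i^{(1)}+2\sigma\xi_i$$

if this lies in $[-1,1]$. Otherwise we say that arm $i$ is *blocked* and leave it unchanged. All other means are unchanged.

Given the observations, the means are independent, and $u_i^{(1)}$ has density proportional to $\exp(-(a-\hat u_i)^2/(2\sigma^2))$ on $a\in[-1,1]$. The map above preserves this density. Hence $u$ and $u'$ have the same joint law with the observations, and any learner errs equally often on both. Consequently,

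$$2\,\mathbb E_{\mathcal A}[\text{Bayes error}]\ge\Pr\big(\mathcal O^*(u)\ne\mathcal O^*(u')\big).\tag{6}$$

**Step 3: actions near a supporting hyperplane.** Let $\Theta$ be the set of vectors $\theta=(\theta_1,\dots,\theta_d,1)$ in which each $\theta_j$ is a multiple of $8r$ in $[1/(4d),1/(2d)]$. Then

$$(64dr)^{-d}\le|\Theta|\le n^d,\qquad J|\Theta|m^2\le(n\phi)^{3d}\le K.\tag{7}$$

Fix $\theta\in\Theta$, and let a bar denote the first $d$ coordinates of a vector. Since $|\bar\theta\cdot\bar u_i|\le1/2$, the pair $(\bar u_i,\theta\cdot u_i)$ has constant density $2^{-D}$ on $[-1,1]^d\times[-1/2,1/2]$.

Call core arm $i$ *light* if $|\theta\cdot u_i|\le r$. Let $\mathcal F_\theta$ be generated by all the numbers $\theta\cdot u_i$ and by the vectors $u_i$ of the arms that are not light. Given $\mathcal F_\theta$, the vectors $\bar u_i$ of the light arms are independent and uniform on $[-1,1]^d$.

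Let $G_\theta\in\mathcal F_\theta$ be the event that the core arms satisfy the following conditions.

- (a) At least $k$ arms have $|\theta\cdot u_i|\le r/k$.
- (b) At most $4k^2$ arms are light.
- (c) Every arm has $|\theta\cdot u_i|\ge\eta$.
- (d) For each $\theta'\in\Theta\setminus\{\theta\}$, some arm has $\theta\cdot u_i>r$ and $\theta'\cdot u_i<-r$.

The counts in (a) and (b) are binomial with means $2k$ and $2k^2$. By the Chernoff bounds, these conditions fail with probabilities at most $e^{-k/4}$ and $e^{-2k^2/3}$. Condition (c) fails with probability at most $n\eta=1/4$.

For (d), some coordinate of $\bar\theta-\bar\theta'$ has absolute value at least $8r$. That coordinate contributes at least $4r$ to $(\bar\theta-\bar\theta')\cdot\bar u_i$ with probability at least $1/4$, and the others contribute a nonnegative amount with probability at least $1/2$. So with probability at least $r/16$, a given arm has both $\theta\cdot u_i\in(r,2r)$ and $(\theta-\theta')\cdot u_i\ge4r$. Thus (d) fails with probability at most $n^de^{-k^2/8}\le2^ke^{-k^2/8}$. Altogether $\Pr(G_\theta)\ge1/2$.

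Let $x^\theta_i=\mathbf 1\{\theta\cdot u_i>0\}$. Define the *deficit* of $x\in\{0,1\}^n$ as

$$h_\theta(x)=\theta\cdot u(x^\theta-x)=\sum_{i:\,x_i\ne x_i^\theta}|\theta\cdot u_i| .$$

Deficits are almost surely distinct. Let $\Lambda_\theta$ consist of the $K$ vectors of smallest deficit, let $\mathcal Y_\theta$ be the half of $\Lambda_\theta$ with the larger deficits, and let

$$\mathcal X_\theta=\Big\{x\in\Lambda_\theta:\ h_\theta(x)\le\min_{y\in\mathcal Y_\theta}h_\theta(y)-\eta\Big\}.$$

These sets are $\mathcal F_\theta$-measurable, and $\mathcal X_\theta\cap\mathcal Y_\theta=\emptyset$.

Suppose that $G_\theta$ holds. By (a), every vector in $\Lambda_\theta$ has deficit at most $r$, so it agrees with $x^\theta$ outside the light arms. By (d),

$$\Lambda_\theta\cap\Lambda_{\theta'}=\emptyset\quad\text{on }G_\theta\cap G_{\theta'},\ \text{ for }\theta\ne\theta'.\tag{8}$$

Take any vector of $\Lambda_\theta\setminus\mathcal Y_\theta$ other than $x^\theta$, and reset one coordinate where it differs from $x^\theta$. By (c), the result lies in $\mathcal X_\theta$. By (b), each result arises at most $4k^2$ times. Hence

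$$|\mathcal X_\theta|\,|\mathcal Y_\theta|\ge\frac{K/2-1}{4k^2}\cdot\frac K2\ge\frac{K^2}{32k^2}.\tag{9}$$

**Step 4: near ties.** In this step we condition on $\mathcal F_\theta$ and assume $G_\theta$. Let $z,z'\in\{0,\pm1\}^n$ be nonzero and supported on light arms. We use two facts about densities.

- (F1) The vector $\bar u(z)$ has density at most $1$. If $z'\ne\pm z$, so does $(\bar u(z),\bar u(z'))$. Indeed, $z$ and $z'$ then have a nonzero integer $2\times2$ minor, and we can condition on all arms except the two in that minor.
- (F2) The coordinates of $\bar u(z)$ are independent, and each has density at least $1/(20k)$ on $[-1/2,1/2]$. Indeed, each is a sum of $s\le4k^2$ independent uniform variables on $[-1,1]$, so its density $f$ is symmetric, unimodal and at most $1/2$. By Chebyshev's inequality, the set $\{1/2<|a|\le2\sqrt s\}$ has mass at least $5/12$. Thus $4\sqrt s\,f(1/2)\ge5/12$.

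Define the event

$$E(z)=\Big\{-\sigma<u^{(1)}(z)<0<u'^{(1)}(z),\quad 0<u^{(j)}(z)<\eta\ \text{ for }2\le j\le d\Big\}.$$

It confines $\bar u(z)$ to a box of volume $\nu=\sigma\eta^{d-1}$. The events $E(z)$ and $E(-z)$ are disjoint, so (F1) gives

$$\Pr(E(z))\le\nu,\qquad\Pr(E(z)\cap E(z'))\le\nu^2\quad\text{for }z'\ne z.\tag{10}$$

We also claim that

$$\Pr(E(z))\ge\nu\,(160k)^{-d}.\tag{11}$$

By (F2), the events $u^{(1)}(z)\in(-\sigma,0)$ and $\sum_iz_i\xi_i\ge1/2$ hold together with probability at least $\sigma/(80k)$. They imply $u'^{(1)}(z)>0$ unless an arm in the support of $z$ is blocked.

For each such arm $i$, the probability that $i$ is blocked and $u^{(1)}(z)\in(-\sigma,0)$ is at most $2\sigma^2$. If the support contains another arm, then $i$ is blocked with probability at most $\sigma$, and given $(u_i,\xi_i)$ the second event has probability at most $\sigma/2$. If the support is $\{i\}$, the second event has probability $\sigma/2$, and blocking then requires $|2\sigma\xi_i|>1/2$, which has probability at most $4\sigma$.

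The conditions on the first objective therefore hold with probability at least $\sigma/(80k)-8k^2\sigma^2\ge\sigma/(160k)$. Applying (F2) to the other coordinates proves (11).

**Step 5: near ties that change the front.** Call $(\omega,\theta,x,y)$ a *witness* if

1. $G_\theta$ holds, $(x,y)\in\mathcal X_\theta\times\mathcal Y_\theta$, and $E(x-y)$ holds;
2. $x,y\in\mathcal S_\omega$;
3. no $w\in\mathcal S_\omega$ dominates $y$ under $u$.

For a witness, $(\omega,y)\in\mathcal O^*(u)$ by condition 3 and Step 1. On the other hand, with $z=x-y$,

$$u^{(D)}(z)=h_\theta(y)-h_\theta(x)-\bar\theta\cdot\bar u(z)\ge\eta-\eta/2>0 .$$

Together with $E(z)$, this shows that $x$ dominates $y$ under $u'$. So the two fronts differ whenever the number $W$ of witnesses is positive.

To bound $\mathbb EW$, condition on $\mathcal F_\theta$, assume $G_\theta$, and fix $(x,y)\in\mathcal X_\theta\times\mathcal Y_\theta$. Suppose that $E(x-y)$ holds and that $w$ dominates $y$ under $u$. Then $w\notin\{x,y\}$. Since $\theta$ is positive, $h_\theta(w)<h_\theta(y)\le r$. Hence $w\in\Lambda_\theta$ and $\bar u(w-y)\in(0,4dr]^d$.

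As $w,x,y$ are distinct binary vectors, $w-y\ne\pm(x-y)$. By (11), (F1) and a union bound over $w$, the tuple is a witness with conditional probability at least

$$q^2\nu(160k)^{-d}-Kq^3\nu(4dr)^d=\tfrac12q^2\nu(160k)^{-d}.$$

Put $\Gamma=J|\Theta|m^2\nu$. Using (9) and $\Pr(G_\theta)\ge1/2$, we obtain

$$\mathbb EW\ge\frac{\Gamma}{128k^2(160k)^d}.\tag{12}$$

To bound $\mathbb EW^2$, drop condition 3. Let $V_\theta$ count the pairs $(x,y)$ that satisfy condition 1. At most $K^3$ quadruples from $\Lambda_\theta$ have $x-y=x'-y'$, so (10) gives $\mathbb EV_\theta^2\le K^4\nu^2+K^3\nu$. By the Cauchy–Schwarz inequality, the same bound holds for $\mathbb E[V_\theta V_{\theta'}]$.

Ordered pairs of tuples that involve four distinct actions therefore contribute at most

$$(J|\Theta|)^2q^4(K^4\nu^2+K^3\nu)=\Gamma^2+\Gamma\,\frac{J|\Theta|m^2}{K}\le\Gamma^2+\Gamma,$$

where we used (7). If two tuples share an action, they have the same label and, by (8), the same $\theta$. Identical tuples contribute at most $J|\Theta|K^2q^2\nu=\Gamma$. Otherwise exactly one of $x=x'$ and $y=y'$ holds, and the two differences are distinct. By (10), these tuples contribute at most $2J|\Theta|K^3q^3\nu^2\le2\Gamma^2$.

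Thus $\mathbb EW^2\le3\Gamma^2+2\Gamma$. With (12), this yields

$$\Pr(W>0)\ge\frac{(\mathbb EW)^2}{\mathbb EW^2}\ge c\,k^{-2d-4}\min\{1,\Gamma\}.$$

Substituting the parameters gives

$$\Gamma\ge c'\,\phi^d\left(\frac n{k^2}\right)^d\left(\frac n{k^3}\right)^{2d}\frac{\phi}{\sqrt T}\,n^{-(d-1)}=c'\,k^{-8d}\,\frac{n^{2D-1}\phi^D}{\sqrt T},$$

where $c,c'>0$ depend only on $D$. The lemma follows from (6), since $10d+4\le10D$. $\square$

It remains to combine blocks. Let

$$\bar k=\lceil3d\lambda\rceil,\qquad R=\lceil\bar k^{10D}/c_0\rceil,\qquad n=\lfloor N/(18DR)\rfloor .$$

Since $\lambda\ge2$, a large enough $C$ ensures both $n\ge C_0\bar k^3$ and $n^{2D-1}\ge N^{2D-1}/\lambda^C$. Take $R$ independent copies of the problem in Lemma 3, on disjoint sets of arms.

Add $R$ groups of $15Dn$ further arms. Their means are uniform on $[1/2,1]$ in objective $1$, on $[-1,-1/2]$ in objective $D$, and on $[-1,1]$ in the other objectives. Attach groups $1,\dots,b$ to every action of copy $b$, and let the action set be the union over the copies. This uses at most $18DRn\le N$ arms, and any remaining arms are left unused.

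Consider an action of copy $b$ and an action of copy $b'<b$. The added groups favor the former by at least $7.5Dn$ in objective $1$, and the latter by at least $7.5Dn$ in objective $D$. The other arms contribute at most $6Dn$ to either difference. Hence the front is the union of the fronts of the copies.

The means and observations of different copies are independent, so the optimal success probability is the product of those of the copies. With $a=\min\{1,n^{2D-1}\phi^D/\sqrt T\}$, each copy has Bayes error at least $a/R$. The overall Bayes error is therefore at least $1-(1-a/R)^R\ge1-e^{-a}\ge a/2$. $\blacksquare$

The two theorems together determine the smoothed sample complexity.

**Corollary 1.** *Fix $D\ge2$. For $N$ and $\phi$ as in Theorem 2 and every $\rho\in(0,1/2)$,*

$$T^*(N,D,\phi,\rho)=\tilde\Theta\!\left(\frac{N^{4D-2}\phi^{2D}}{\rho^2}\right).$$

*The same holds under full information, and when the learner observes only one arm of its choice per step.*

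*Proof.* For the upper bound, apply Theorem 1 with $L\le N$ and both failure parameters equal to $\rho/2$. Output an arbitrary set if PME has not stopped in time. For the lower bound, Theorem 2 shows that error probability at most $\rho$ requires $\sqrt T\ge N^{2D-1}\phi^D/(2\rho\lambda^C)$. $\square$

## 7. Applications

### 7.1 Gap-Dependent Guarantees

The regret bound of Öner et al. (2018) depends on $\Delta_{\min}=\min_{y\notin\mathcal O^*}\Delta_y$. Identification also depends on how close an optimal action is to being dominated. Both are controlled by

$$\Delta^*=\min_{y\in\mathcal A}\Big|\max_{x\ne y}\gamma(x,y)\Big|\le\Delta_{\min}.$$

The next corollary shows that this quantity is at least inverse polynomial with high probability, for any action set.

**Corollary 2.** *In a $\phi$-smooth problem, $\Pr(\Delta^*\le\epsilon)\le8D\cdot14^{D-1}N^DL^{D-1}\phi^D\,\epsilon$ for every $\epsilon>0$.*

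*Proof.* If $\Delta^*\le\epsilon$, then $\mathcal C_\epsilon\ne\emptyset$. Lemma 2 gives the claim for $\epsilon\le\epsilon_0$. For larger $\epsilon$ the bound exceeds one. $\square$

### 7.2 Recommendation, Routing and Assignment

Theorem 1 applies directly to the standard combinatorial action sets, each of which can be exponentially large.

**Corollary 3.** *In a $\phi$-smooth problem with two objectives, PME with $\delta=\rho/2$ identifies the front with probability at least $1-\rho$ within*

- *$\tilde O(N^4L^2\phi^4/\rho^2)$ steps for bundles of $L$ out of $N$ items, and for routes of at most $L$ links in a network with $N$ links;*
- *$\tilde O(U^6S^4\phi^4/\rho^2)$ steps for assignments of $U$ users to $S\ge U$ channels.*

The second bound follows by taking $N=US$ and $L=U$.

## 8. Conclusion

We showed that identifying the exact Pareto front of a smoothed combinatorial bandit takes $\tilde\Theta(N^{4D-2}\phi^{2D}/\rho^2)$ steps, whether the learner observes one arm or all arms at each step. The lower bound is a worst case over action sets. We have not shown that Theorem 1 is tight for $L\ll N$ or for the particular families in Section 7. The results also concern samples only: PME as stated enumerates pairs of actions, and efficient implementations for structured action sets remain to be found.

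## References

Ackermann, H., Newman, A., Röglin, H., and Vöcking, B. Decision-making based on approximate and smoothed Pareto curves. *Theoretical Computer Science*, 2007.

Auer, P., Chiang, C.-K., Ortner, R., and Drugan, M. Pareto front identification from stochastic bandit feedback. *AISTATS*, 2016.

Beier, R. and Vöcking, B. Random knapsack in expected polynomial time. *Journal of Computer and System Sciences*, 2004.

Beier, R., Röglin, H., and Vöcking, B. The smoothed number of Pareto optimal solutions in bicriteria integer optimization. *IPCO*, 2007.

Brunsch, T. and Röglin, H. Improved smoothed analysis of multiobjective optimization. *Journal of the ACM*, 2015.

Brunsch, T., Goyal, N., Rademacher, L., and Röglin, H. Lower bounds for the average and smoothed number of Pareto-optima. *Theory of Computing*, 2014.

Chen, S., Lin, T., King, I., Lyu, M. R., and Chen, W. Combinatorial pure exploration of multi-armed bandits. *NeurIPS*, 2014.

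Crepon, É., Garivier, A., and Koolen, W. M. Sequential learning of the Pareto front for multi-objective bandits. *AISTATS*, 2024.

Drugan, M. and Nowé, A. Designing multi-objective multi-armed bandits algorithms: A study. *IJCNN*, 2013.

Dyer, M. E. and Frieze, A. M. Probabilistic analysis of the multidimensional knapsack problem. *Mathematics of Operations Research*, 1989.

Elahi, M. Q., Kocaoglu, M., and Ghasemi, M. Information-theoretic analysis of multi-objective bandits: Pareto violations & gap-based regret. arXiv:2611.29808, 2026.

Fiez, T., Jain, L., Jamieson, K., and Ratliff, L. Sequential experimental design for transductive linear bandits. *NeurIPS*, 2019.

Gai, Y., Krishnamachari, B., and Jain, R. Combinatorial network optimization with unknown variables: Multi-armed bandits with linear rewards and individual observations. *IEEE/ACM Transactions on Networking*, 2012.

Jourdan, M., Mutný, M., Kirschner, J., and Krause, A. Efficient pure exploration for combinatorial bandits with semi-bandit feedback. *ALT*, 2021.

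Kim, W., Iyengar, G., and Zeevi, A. Learning the Pareto front using bootstrapped observation samples. arXiv:2306.00096, 2023.

Kone, C., Kaufmann, E., and Richert, L. Bandit Pareto set identification: The fixed budget setting. *AISTATS*, 2024.

Kone, C., Kaufmann, E., and Richert, L. Bandit Pareto set identification in a multi-output linear model. arXiv:2507.04255, 2025.

Moitra, A. and O'Donnell, R. Pareto optimal solutions for smoothed analysts. *SIAM Journal on Computing*, 2012.

Mulmuley, K., Vazirani, U. V., and Vazirani, V. V. Matching is as easy as matrix inversion. *Combinatorica*, 1987.

Öner, D., Karakurt, A., Eryılmaz, A., and Tekin, C. Combinatorial multi-objective multi-armed bandit problem. arXiv:1803.04039, 2018.

Röglin, H. and Teng, S.-H. Smoothed analysis of multiobjective optimization. *FOCS*, 2009.

Spielman, D. A. and Teng, S.-H. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 2004.
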